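# The Statistical Price of Greedy Decoding and Search in Bayesian Chain-of-Thought Prompting

Claude

*Autonomous unpublished manuscript*

## Abstract

A perfectly pretrained language model answers a Chain-of-Thought (CoT) prompt by Bayesian model averaging. Greedy decoding and tree search select steps instead of sampling them, and the model reads the selected steps as evidence about the task. We determine what this costs in the latent variable model of Hu, Zhang, Chen and Yang (2024), assuming perfect pretraining and inputs that are independent of the task.

Suppose that each task slips off its intended $H$-step chain with probability at most $\eta<1/2$ per step. Suppose also that tasks which intend different chains on an input are at Bhattacharyya distance at least $\lambda$ there. We consider all black-box methods that draw polynomially many samples and keep at most $m$ earlier attempts at the query in a context. Over priors whose entropy and number of behaviors per input are polynomial in $H$, the minimax number of demonstrations needed to recover the intended answer is
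$$\max\{1,\ (1-\eta)^{-H}e^{-2\lambda m}\},$$
up to polynomial factors. The lower bound allows a perfect verifier. Hence self-consistency and Tree-of-Thought, which have $m=0$, need exponentially many demonstrations in the worst case. The upper bound is attained by sampling $m$ attempts into the context and then decoding greedily. These attempts carry no new information about the task, yet $O(H)$ of them remove the exponential cost.

We also treat tasks that always give the correct binary answer. At temperature one, the VC dimension of the answer class controls the worst-case error. At every other fixed temperature, the star number replaces it as the chains grow long.

## 1 Introduction

An autoregressive large language model (LLM) assigns a distribution to the next step of a text. In CoT prompting (Wei et al., 2022), the text begins with $n$ worked demonstrations, and the model writes $H$ reasoning steps for a new query. Hu et al. (2024) gave this practice a statistical reading. If each pretraining document comes from one latent task, a perfectly pretrained LLM performs Bayesian model averaging (BMA) over tasks. They bounded the error of this average and showed that, averaged over tasks, it is no larger than that of answer-only in-context learning (ICL).

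Users rarely sample from this average unchanged. The prompting experiments of Hu et al. use temperature zero, and Tree-of-Thought (ToT) keeps only the steps that a value function prefers (Yao et al., 2023). There is a good reason to select. If the pretraining text slips with probability $\eta$ at each step, a sampled chain is free of slips with probability only $(1-\eta)^H$. Greedy decoding of the true task removes every slip.

Selection has a side effect. The LLM does not know that its prefix was selected, so it shifts its posterior toward the tasks that would have written that prefix unaided. A task of negligible weight can then take over the chain. The ToT analysis of Hu et al. excludes this by assuming that the true task maximizes the likelihood of every prefix of the optimal path. We drop that assumption and ask four questions.

**(a)** How many demonstrations do greedy decoding and search need?

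**(b)** Can more sampling, voting or search from the same prompt reduce this number?

**(c)** Can the model's own earlier attempts reduce it?

**(d)** Away from temperature one, is CoT still at least as good as vanilla ICL on average?

Throughout, the LLM is perfectly pretrained, inputs are independent of the task, and errors are averaged over the prior.

For Questions (a)–(c), we study tasks that slip with probability at most $\eta$ per step and are $\lambda$-separated on each input. We prove a minimax law over all black-box methods (Theorem 5.6). Let $n^*(m)$ be the number of demonstrations needed when a context may hold $m$ attempts at the query. If the entropy of the prior, the number of behaviors per input and the number of sampling calls are polynomial in $H$, then
$$\log n^*(m)=\Big(H\log\frac1{1-\eta}-2\lambda m\Big)_+ +O(\log H).$$

The case $m=0$ answers Questions (a) and (b). The worst-case cost is exponential in $H$, and a perfect verifier does not reduce the exponent. Without a verifier, the same exponent holds even for unlimited access to exact next-step probabilities (Theorem 5.7).

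The dependence on $m$ answers Question (c). Each self-generated attempt divides the cost by $e^{2\lambda}$ until the cost is polynomial, and no sampling-based method has a better rate. This separates sequential from parallel test-time computation exponentially, with no feedback and no limit on the expressive power of the model. The upper bound extends to general search procedures, including ToT of any beam width (Theorem 5.2).

The answer to Question (d) is no, even when the pretraining text never gives a wrong answer (Theorem 6.1). For binary answer rules of VC dimension $d$, CoT at temperature one has error at most $2d/(n+1)$. At any other fixed temperature, the worst-case error for long chains has order $\min\{1,s/n\}$, where $s\ge2$ is the star number. The star number is already infinite for halfspaces in the plane.

**Notation.** We write $[k]=\{1,\dots,k\}$ and $y_+=\max\{y,0\}$. Logarithms are natural, and $\mathrm{Ent}$ is Shannon entropy. The affinity of two distributions is $\rho(P,P')=\sum_z\sqrt{P(z)P'(z)}$. Their squared Hellinger distance is $1-\rho$, and their Bhattacharyya distance is $-\log\rho$.

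## 2 Related Works

**Bayesian accounts of prompting.** Xie et al. (2022) explained ICL as implicit Bayesian inference, and Hu et al. (2024) developed this view for CoT and its variants. Later analyses of CoT prompting include Jiao et al. (2026) and Wang, Dong and Lei (2026). Bounds of the form entropy divided by $n$ go back to Haussler, Kearns and Schapire (1994), and Jeon et al. (2024) applied them to ICL. We use such a bound as one ingredient. We know of no earlier sample complexity law that ranges over inference-time methods in this model.

**Decoding from a mixture.** The basic mechanism is known in several forms. Ortega et al. (2021) observed that a sequence model mistakes its own actions for evidence. Yoshida et al. (2024) showed that a small amount of low-entropy contamination can capture the mode of a text distribution. Wolf et al. (2024) showed that a prompt can amplify a rare mixture component. In the other direction, Zhang et al. (2024) showed that low temperature can denoise a mixture of experts. We quantify the conflict between denoising and task inference over a long chain.

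**Conditioning on generated samples.** Feeding predictive samples back into a Bayesian predictor simulates a posterior draw. This is predictive resampling (Doob, 1949; Fong et al., 2023), which Effiezal Aswadi et al. (2026) apply to transformers. Johnson et al. (2024) and Abbasi Yadkori et al. (2024) use several responses to one query to detect epistemic uncertainty. Our procedure uses the same device. What is new is its guarantee for subsequent search and the proof that its rate is optimal.

**Sequential and parallel test-time computation.** Mirtaheri et al. (2025) separate the two through the limited expressive power of transformers. Huang et al. (2025) study self-correction with verifier feedback, and Wolf, Wies and Shashua (2026) study reflection that locates errors. Our separation has a different source: the model is exact, and the sequential method receives no feedback.

## 3 Background

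**The multi-step latent variable model.** Let $\mathcal L$ be a finite set of reasoning steps. A *chain* is an element of $\mathcal L^H$, and its last step is the answer. A task $\theta$ belongs to a countable set $\Theta$ with prior $\pi$. On each input $x$ from a countable set, it defines a distribution $P_\theta(\cdot\mid x)$ on chains, which we call its *behavior* on $x$. For a prefix $t$, we write $P_\theta(t\mid x)$ for the probability that the chain begins with $t$.

The true task is $\theta^*\sim\pi$. The prompt consists of $n$ demonstrations and a query $x$. All $n+1$ inputs are i.i.d. and independent of $\theta^*$. Given the task and the inputs, the demonstrated chains are independent draws from $P_{\theta^*}$. We call the tasks, the prior and the input distribution together an *instance*.

**The perfectly pretrained LLM.** A context is a finite list $\mathfrak c=((x_1,e_1),\dots,(x_k,e_k))$, where each $e_i$ is a chain or a prefix. Define
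$$Z(\mathfrak c)=\sum_\theta\pi(\theta)\prod_{i=1}^kP_\theta(e_i\mid x_i),\qquad
P_{\rm LLM}(z\mid \mathfrak c,x,t)=\frac{Z(\mathfrak c,(x,tz))}{Z(\mathfrak c,(x,t))}.\tag{1}$$
If the denominator vanishes, the LLM returns a fixed error symbol. For contexts of complete chains, (1) is the BMA estimator of Hu et al. (2024, Section 4.3). Our upper bounds use only such contexts. Allowing unfinished chains strengthens the lower bounds.

## 4 A Latent Variable View of Decoding and Search

### 4.1 Selected Steps as Spurious Evidence

Consider two tasks. The first has posterior weight $0.999$, intends the right answer, and slips with probability $0.05$ per step. The second has weight $0.001$, follows the same steps without ever slipping, and ends with a wrong answer. Sampling from the LLM is within total variation $0.001$ of sampling from the first task.

Greedy decoding produces no slips. After 199 steps it has multiplied the odds of the second task by $0.95^{-199}\approx27{,}000$, so it outputs the wrong answer. A single earlier attempt containing a slip would have ruled out the second task.

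### 4.2 Inference-Time Methods

For each input $x$, we partition $\Theta$ into *classes*. Each class has a set of acceptable answers. It may also have a *verifier*, an oracle that depends only on $x$ and the class. An output is an error if it is not acceptable for the class of $\theta^*$.

**Assumption 4.1.** There are $\lambda\in(0,\infty)$ and $M\ge1$ such that, on every input $x$:

1. tasks $\theta,\theta'$ in different classes satisfy $\rho(P_\theta(\cdot\mid x),P_{\theta'}(\cdot\mid x))\le e^{-\lambda}$;
2. there are at most $M$ distinct behaviors.

This is an input-by-input version of the Hellinger separation used by Hu et al. It allows two tasks to differ only on very rare inputs. For finite $\Theta$, we may take $M=|\Theta|$, and $\mathrm{Ent}(\pi)\le\log|\Theta|$.

**Definition 4.2.** A *method* is a randomized algorithm that receives the prompt and has black-box access to the LLM. In a *sampling call*, it chooses a context, an input and a prefix, and receives one step drawn from (1). In a *probability call*, it receives the whole distribution (1).

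An *attempt* is a context entry whose input is the query $x$. One copy of each demonstration, whole or truncated, is exempt. A method has *attempt budget $m$* if each of its contexts holds at most $m$ attempts.

Contexts may be arbitrarily long, and their entries may be invented. Greedy decoding, beam search, best-of-$N$, self-consistency (Wang et al., 2023) and ToT as analyzed by Hu et al. all have attempt budget zero.

## 5 Statistical Errors of CoT Prompting with Search

We first bound the error of a general search procedure and apply the bound to variants of CoT. We then prove lower bounds for all methods. This section answers Questions (a)–(c).

### 5.1 Statistical Errors of Search after Self-Generated Attempts

A *search procedure* repeatedly requests a sample of the next step after a prefix of its choice. It may consult the verifier, and it finally outputs an answer.

**Definition 5.1.** A search procedure is *$(\delta,\Lambda)$-sound* if the following holds for every input, every class $C$, and every mixture $P$ of behaviors in $C$. When the procedure runs on $P$ with the verifier of $C$, there is a set $G$ of prefixes such that:

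1. with probability at least $1-\delta$, it requests only prefixes in $G$ and outputs an acceptable answer;
2. the expected number of requests at each $t\in G$ is at most $\Lambda P(t)$.

The first condition says that the search works when the class is known. The number $\Lambda$ measures how far it goes beyond ordinary sampling.

To run a procedure *after $m$ attempts*, start with the demonstrations as the context. Sample a chain for $x$ at temperature one, append it to the context, and repeat until there are $m$ attempts. No attempt is checked or discarded. Then run the procedure on the LLM with this context.

**Theorem 5.2.** Suppose Assumption 4.1 holds, and let
$$r_n=\frac{\mathrm{Ent}(\pi)}{(1-e^{-\lambda})(n+1)}.$$
A $(\delta,\Lambda)$-sound search procedure, run after $m\ge0$ attempts, has error probability at most
$$\delta+r_n+M\sqrt{H\Lambda r_n}\;e^{-\lambda m}.$$

The first term is the error of the search itself, and the second is the error of inferring the class. The third bounds the chance that another class takes over during the search. Demonstrations reduce this term polynomially, while attempts reduce it exponentially. Given the prompt, the attempts are independent of $\theta^*$. Their role is to commit the LLM to one posterior draw. The proof is in Appendix A.1.

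### 5.2 Statistical Errors of Variants of CoT

**Self-consistency.** Each of $K$ independent chains visits $t$ with probability $P(t)$, so $\Lambda=K$. This causes no exponential factor, but the chains keep their slips.

**Tree-of-Thought.** Suppose that each retained node receives $K$ sampled children. By induction on the length $|t|$, the expected number of nodes labeled $t$ is at most $K^{|t|}P(t)$. Hence $\Lambda=K^H$ is valid for every beam width and value function. If ToT succeeds with probability $1-\delta$ on every mixture within a class, then
$$m\ge\frac{H\log K+\log(HM^2/r_n)}{2\lambda}$$
attempts give error at most $\delta+2r_n$. The true task need not maximize the likelihood of any prefix.

**Greedy decoding.** We use the following model of imperfect pretraining text.

**Definition 5.3.** Let $0<\eta<1/2$. An instance is *$\eta$-slip-prone* if each pair $(\theta,x)$ has an *intended chain* $z^\circ$ with
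$$P_\theta(z^\circ_h\mid x,z^\circ_{1:h-1})\ge1-\eta\quad\text{for all }h\in[H].$$
Two tasks are in the same class if their intended chains agree. The only acceptable answer is $z_H^\circ$. The verifier reports whether a string is a prefix of $z^\circ$. We set
$$b=H\log\frac1{1-\eta}.$$

The intended chain is what greedy decoding would return if the task were known. Nothing is assumed about what happens after a slip.

**Corollary 5.4.** Consider an $\eta$-slip-prone instance satisfying Assumption 4.1, and let $K=\lceil2\log(12H)/(1-2\eta)^2\rceil$. After $m$ attempts, choose each step as the most frequent of $K$ samples. This uses $(m+K)H$ sampling calls and no verifier. Its error is at most $1/4$ whenever
$$n\ge\frac{\mathrm{Ent}(\pi)}{1-e^{-\lambda}}\Big(12+144M^2HK\,e^{b-2\lambda m}\Big).$$
The same guarantee holds for exact greedy decoding after $m$ attempts.

The proof is in Appendix A.2.

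### 5.3 Lower Bounds for All Inference-Time Methods

Write $\nu=1-e^{-2\lambda}$.

**Theorem 5.5.** Suppose that $2e^{-b}\le\eta\nu$, that $Q\ge1$, and that
$$1\le n\le\frac{\nu\,e^{b-2\lambda m}}{400\,Q}.$$
There is a finite family of $\eta$-slip-prone instances, each satisfying Assumption 4.1 with $M=2$ and $\mathrm{Ent}(\pi)\le b$, with the following property. Every method with attempt budget $m$ and at most $Q$ sampling and verifier calls has error at least $3/4$ on some member of the family.

In these instances, the prior already gives probability at least $0.95$ to one class on each input. The difficulty lies in extracting that class's answer from the LLM.

The theorem also shows that separation cannot simply be dropped. Taking $\lambda=e^{-b/2}$ forces one of $n$, $m$ and $Q$ to be exponential in $H$.

Now fix $M$, an entropy bound $\mathcal E$ and a call budget $Q$. Consider all $\eta$-slip-prone instances, over any finite set of steps, that satisfy Assumption 4.1 and have $\mathrm{Ent}(\pi)\le\mathcal E$. Let $n^*(m)$ be the least $n\ge1$ for which one method, with attempt budget $m$ and at most $Q$ sampling and verifier calls, has error at most $1/4$ on all of them.

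**Theorem 5.6 (Minimax sample complexity).** Fix $\eta\in(0,1/2)$ and $\lambda>0$. Suppose that $M\ge2$, $\mathcal E\ge H$ and $Q\ge(m+K)H$ are bounded by a fixed polynomial in $H$, with $K$ as in Corollary 5.4. Then, as $H\to\infty$,
$$\log n^*(m)=(b-2\lambda m)_++O(\log H).$$
The same holds if verifier calls are forbidden.

Thus the sample complexity is polynomial exactly when $m\ge b/(2\lambda)-O(\log H)$. Unfiltered attempts followed by greedy decoding attain the optimal exponent at every budget $m$.

Exact probabilities could reveal components that are too small to sample. Even then, a linear number of attempts is necessary.

**Theorem 5.7.** Let $\gamma=\log\frac{1+\sqrt\nu}{1-\sqrt\nu}$, and suppose that $1\le n\le\nu e^{b-\gamma m}/40$. There is a finite family of $\eta$-slip-prone instances, each satisfying Assumption 4.1 with $M=m+2$ and $\mathrm{Ent}(\pi)\le b+1+\log(m+1)$, with the following property. Every method with attempt budget $m$, no verifier, and any number of probability calls has error at least $2/5$ on some member of the family.

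At $m=0$, this matches the exponent in Corollary 5.4. For $m>0$, it has the rate $\gamma$ in place of $2\lambda$, and we do not know the optimal rate under exact probability access. Appendix B proves all three theorems.

## 6 CoT versus Vanilla ICL under Standard Decoding Rules

We turn to Question (d). Fix $\mathcal L\supseteq\{0,1\}$ and a class $\mathcal F$ of binary answer rules. An instance is *error-free over $\mathcal F$* if each task $\theta$ always answers $f_\theta(x)$ for some $f_\theta\in\mathcal F$. Its intermediate steps may be random.

A *decoding rule* $D$ maps a distribution $p$ on $\mathcal L$ to a distribution $D(p)$ that vanishes wherever $p$ does. Each step is drawn from $D$ applied to the LLM's prediction, with no attempts in the context. Temperature $T\in(0,\infty)$ is the rule $D(p)\propto p^{1/T}$, and temperature zero is greedy decoding.

We call $D$ *distorting* if it is continuous at some fully supported $p$ with $D(p)\ne p$. This includes every temperature $T\ne1$, top-$k$ sampling with $k<|\mathcal L|$, and nucleus sampling with a threshold below one.

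Let $R_D(H,n)$ be the supremum of the error probability over error-free instances with $H$ steps. Let $d$ be the VC dimension of $\mathcal F$. Its *star number* $s$ (Hanneke and Yang, 2015) is the supremum of those $k$ for which there are inputs $x_1,\dots,x_k$ and rules $f_0,\dots,f_k\in\mathcal F$ such that $f_j(x_i)\ne f_0(x_i)$ exactly when $i=j$.

**Theorem 6.1.** Let $n\ge1$.

1. At temperature one, $R_D(H,n)\le2d/(n+1)$ for every $H$. Vanilla ICL ($H=1$) at temperature zero has error at most $d/(n+1)$.
2. Every decoding rule satisfies $R_D(H,n)\le s/(n+1)$. If $D$ is distorting and $s\ge2$, then
$$\liminf_{H\to\infty}R_D(H,n)\ge c_D\min\{1,s/n\},$$
where $c_D>0$ depends only on $D$.
3. Suppose $d<\infty$ and $s=\infty$. Let $D$ be a temperature $T\in[0,\infty)\setminus\{1\}$, and put $\kappa^*=\sup_p\mathrm{KL}(D(p)\,\|\,p)>0$. For fixed $\kappa'\ge0$, as $H\to\infty$,
$$R_D\big(H,\lceil e^{\kappa'H}\rceil\big)\longrightarrow\begin{cases}1,&\kappa'<\kappa^*,\\0,&\kappa'>\kappa^*.\end{cases}$$

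For the indicators of single inputs in an infinite domain, $d=1$ and $s=\infty$. With both decoded greedily, vanilla ICL has error at most $1/(n+1)$, while CoT can be almost always wrong until $n=|\mathcal L|^{H(1-o(1))}$. The comparison of Hu et al. concerns the undistorted distributions and remains valid. It does not carry over to greedy decoding.

The mechanism does not require a specially chosen prior. A vanishing association between style and answer is enough.

**Proposition 6.2.** Let $D$ be continuous at a fully supported $p$ and at the point mass on $1$. Let $v:\mathcal L\to\mathbb R$ satisfy $\mathbb E_pv=0<\mathbb E_{D(p)}v$. Fix any prior on $\mathcal F$. Suppose that each task writes its first $H-1$ steps independently from $p$ when its answer is $0$, and from $p\,(1+H^{-2/3}v)$ when its answer is $1$.

As $H\to\infty$, the total variation between these two laws of the intermediate steps tends to zero. Nevertheless, fix the query and the demonstrated inputs and answers. If the posterior probability of answer $1$ is positive, the decoded answer is $1$ with probability tending to one.

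In this limit, the output depends only on the support of the posterior. Appendix C proves both results.

## 7 Conclusion

For a perfectly pretrained Bayesian LLM, selecting steps can raise the worst-case sample complexity of CoT prompting exponentially. For separated slip-prone tasks, we found the exact exponent over all methods with polynomially many sampling calls. It decreases linearly with the number of earlier attempts kept in the context.

Our results do not control pretraining error. Selected prefixes and repeated queries can be rare in the pretraining corpus, so a small training loss need not make the LLM accurate on them. Finding training schemes that do so is a natural next problem.

## Appendix A: Proofs of the Results in Sections 5.1 and 5.2

### A.1 Proof of Theorem 5.2

**Step 1: A posterior draw usually has the right class.** Let $S_i=(x_i,z^i)$ be the $i$-th demonstration. Let $S_{n+1}$ be the query together with a fresh chain from $\theta^*$. Since inputs are independent of the task,
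$$J_i:=I(\theta^*;S_i\mid S_{1:i-1})=\mathrm{Ent}(z^i\mid x_i,S_{1:i-1})-\mathrm{Ent}(z^i\mid x_i,\theta^*).$$
The second term does not depend on $i$. The first is nonincreasing, by exchangeability and because conditioning reduces entropy. The chain rule gives $\sum_iJ_i\le\mathrm{Ent}(\pi)$, so $J_{n+1}\le\mathrm{Ent}(\pi)/(n+1)$.

Condition on the prompt. List the distinct behaviors on $x$ as $P_1,P_2,\dots$, with posterior weights $w_1,w_2,\dots$. Write $i\not\sim j$ if $P_i$ and $P_j$ belong to different classes, and put
$$g=\sum_{i\not\sim j}w_iw_j,\qquad\bar P=\sum_iw_iP_i.$$
Let $J$ be the mutual information between $\iota\sim w$ and a chain $z\sim P_\iota$. Then $\mathbb EJ=J_{n+1}$.

Two applications of Jensen's inequality give the cutoff-rate inequality (Gallager, 1968):
$$\sum_{i,j}w_iw_j\,\rho(P_i,P_j)=\sum_z\bar P(z)\Big(\mathbb E\Big[\sqrt{\bar P(z)/P_\iota(z)}\ \Big|\ z\Big]\Big)^2\ge e^{-J}\ge1-J.$$
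By Assumption 4.1, the left side is at most $1-(1-e^{-\lambda})g$. Hence
$$\mathbb E g\le r_n.\tag{2}$$

**Step 2: The attempts suppress the other classes.** By (1), the attempts have joint law $\sum_iw_iP_i^{\otimes m}$. We may therefore generate them by drawing $\iota\sim w$, independently of $\theta^*$ given the prompt, and then sampling $m$ times from $P_\iota$. Given the prompt, $\iota$ and $\theta^*$ have different classes with probability $g$.

Let $L_j$ be the likelihood of the attempts under $P_j$. The posterior odds against the class of $\iota$ are
$$W=\frac{\sum_{j\not\sim \iota}w_jL_j}{\sum_{j\sim \iota}w_jL_j}\le\sum_{j\not\sim \iota}\frac{w_jL_j}{w_\iota L_\iota}.$$
Subadditivity of the square root, followed by Cauchy–Schwarz over at most $M^2$ pairs, gives
$$\mathbb E\big[\sqrt W\mid\text{prompt}\big]\le\sum_{i\not\sim j}\sqrt{w_iw_j}\,\rho(P_i,P_j)^m\le M\sqrt g\,e^{-\lambda m}.$$
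Together with (2), this yields
$$\mathbb E\sqrt W\le M\sqrt{r_n}\,e^{-\lambda m}.\tag{3}$$

**Step 3: Couple the search with an ideal run.** Condition on the prompt, the attempts, $\iota$ and $\theta^*$, and suppose that $\iota$ has the class of $\theta^*$. Let $P$ and $P'$ be the posterior mixtures inside and outside that class. If $W=0$, choose $P'$ arbitrarily.

The LLM's law for the next chain is $(P+WP')/(1+W)$. At a prefix $t$ with $P(t)>0$, its next-step law differs from that of $P$ by at most $WP'(t)/P(t)$ in total variation.

Run the procedure on $P$ and on the LLM with the same internal randomness. Couple the responses optimally for as long as the runs agree. Let $N_t$ be the number of requests at $t$ in the run on $P$. The probability that the first disagreement occurs at a prefix in $G$ is at most
$$\sum_{t\in G:\,P(t)>0}\mathbb E[N_t]\,\frac{WP'(t)}{P(t)}\le\Lambda W\sum_{h=0}^{H-1}\sum_{|t|=h}P'(t)=H\Lambda W.$$
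If the run on $P$ succeeds within $G$ and no such disagreement occurs, the run on the LLM succeeds too. The total error is therefore at most
$$\mathbb Eg+\delta+\mathbb E\min\{1,H\Lambda W\}.$$
The theorem follows from $\min\{1,y\}\le\sqrt y$, (2) and (3). ∎

### A.2 Proof of Corollary 5.4

Let $P$ be a mixture within one class, and let $G$ be the set of prefixes of the intended chain. At $t\in G$, the next-step law of $P$ is a convex combination of those of its components. It therefore gives the intended step probability at least $1-\eta$. In particular, $P(t)\ge e^{-b}$.

By Hoeffding's inequality, a vote fails with probability at most $e^{-K(1-2\eta)^2/2}\le1/(12H)$. The procedure is thus $(1/12,Ke^b)$-sound. For the stated $n$, each of the three terms in Theorem 5.2 is at most $1/12$.

For exact greedy decoding, use the notation of Step 3. At each $t\in G$, the LLM gives the intended step probability at least $(1-\eta)/(1+We^b)$. This exceeds $1/2$ when $We^b<1-2\eta$. By (2), (3) and Markov's inequality, the error is at most
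$$r_n+M\sqrt{e^br_n/(1-2\eta)}\;e^{-\lambda m}.$$
This is at most $1/6$, because $HK\ge1/(1-2\eta)$. ∎

## Appendix B: Proofs of the Results in Section 5.3

Both constructions use $N=20n$ equally likely inputs and a prior under which behaviors on different inputs are independent. The function $Z$ in (1) then factors over inputs. Consequently, the response to a call with a nonzero denominator depends only on the entries for the input being continued.

The first $H-1$ steps take values in $\{\checkmark,\times\}$. Write
$$t^\circ=(\checkmark,\dots,\checkmark)\in\mathcal L^{H-1},\qquad a=(1-\eta)^{H-1}\le2e^{-b}.$$
A *slipping prefix* has $H-1$ independent steps, each equal to $\checkmark$ with probability $1-\eta$.

### B.1 Proof of Theorem 5.5

**Step 1: Construct the family.** Let $A=20(Q+1)$. For $\sigma\in[A]$, define a behavior $R_\sigma$ that first writes a slipping prefix. If the prefix is $t^\circ$, it answers $\sigma$ with probability $1-\eta$. In all remaining cases it answers uniformly from $[A]$. Define a second behavior by
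$$R'_\sigma=(1-\nu)R_\sigma+\nu\,\delta_{(t^\circ,0)}.$$

The behavior $R_\sigma$ is slip-prone with intended chain $(t^\circ,\sigma)$. The behavior $R'_\sigma$ is slip-prone with intended chain $(t^\circ,0)$. Indeed, each of its first $H-1$ intended steps has conditional probability between $1-\eta$ and $1$. Since $a\le\eta\nu$, the last has conditional probability at least $\nu/(\nu+a)\ge1-\eta$.

As $R_\sigma$ never answers $0$, we have $\rho(R_\sigma,R'_\sigma)=\sqrt{1-\nu}=e^{-\lambda}$.

The family is indexed by $(\sigma_x)\in[A]^N$. Independently on each input $x$, the prior chooses $R'_{\sigma_x}$ with probability $1/N$ and $R_{\sigma_x}$ otherwise. Its entropy is at most $1+\log N$, which is at most $b$ because $N\le e^b/20$.

Draw the index uniformly. With probability at least $9/10$, the query $x$ is absent from the demonstrations and the true behavior on $x$ is $R_{\sigma_x}$. Condition on this event, the prompt, and all $\sigma_{x'}$ with $x'\ne x$. Then $\sigma:=\sigma_x$ is still uniform on $[A]$.

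**Step 2: Calls reveal little about $\sigma$.** The supports of $R_\sigma$ and $R'_\sigma$ do not depend on $\sigma$, so neither does the occurrence of the error symbol. Responses for other inputs do not depend on $\sigma$ either.

Consider a call for $x$. For every entry $e$ with $R'_\sigma(e)>0$,
$$\frac{R'_\sigma(e)}{R_\sigma(e)}=1-\nu+\frac{\nu\,\mathbf 1\{e\text{ is a prefix of }(t^\circ,0)\}}{R_\sigma(e)}\in[1-\nu,\infty].$$
This ratio does not depend on $\sigma$. After at most $m$ attempts, the posterior weight $w$ of $R'_\sigma$ is therefore independent of $\sigma$ and satisfies
$$w\ge(1-\nu)^m/N=e^{-2\lambda m}/N.$$

The predictive law of the current chain is $(1-w\nu)R_\sigma+w\nu\,\delta_{(t^\circ,0)}$. Its next-step law depends on $\sigma$ only at the prefix $t^\circ$. There the response is $0$, except with probability at most
$$\frac a{w\nu}\le\frac{40\,n\,e^{2\lambda m-b}}\nu\le\frac1{10Q}.$$

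**Step 3: Compare with a run that ignores $\sigma$.** Define a reference run in which every valid call at $(x,t^\circ)$ returns $0$ and the verifier rejects every complete chain. All other responses are unchanged.

This run is independent of $\sigma$. Its verifier calls and its output name at most $Q+1$ answers, so it names $\sigma$ with probability at most $1/20$. If it does not name $\sigma$, the actual run can differ from it only through a nonzero response at $t^\circ$. The probability of such a response is at most $1/10$.

Adding the excluded event, the success probability is at most $1/10+1/20+1/10=1/4$. This is an average over the family, so some member has error at least $3/4$. ∎

### B.2 Proof of Theorem 5.6

Corollary 5.4 gives $\log n^*(m)\le(b-2\lambda m)_++O(\log H)$ without a verifier. For large $H$ we have $2e^{-b}\le\eta\nu$, and we always have $b\le H\le\mathcal E$. Theorem 5.5 then gives
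$$n^*(m)\ge\max\{1,\ \nu e^{b-2\lambda m}/(400Q)\},$$
even with a verifier. Taking logarithms completes the proof. ∎

### B.3 Proof of Theorem 5.7

We match moments using Chebyshev nodes and a reweighting, as in the support-size lower bound of Wu and Yang (2019).

**Step 1: A one-parameter family of behaviors.** For $y\in\{-1,1\}$, let $B_{y,0}$ write a slipping prefix. It answers $y$ if the prefix is $t^\circ$, and a fair sign otherwise. For $u\in[0,1]$, put
$$B_{y,u}=(1-u)B_{y,0}+u\,\delta_{(t^\circ,y)}.$$
This behavior is slip-prone. Its intended chain is $(t^\circ,y)$, which has probability $c(u)=a+(1-a)u\ge u$. Also,
$$\rho(B_{y,u},B_{-y,u'})=(1-a)\sqrt{(1-u)(1-u')}\le e^{-\lambda}\quad\text{if }\max\{u,u'\}\ge\nu.\tag{4}$$

We have $B_{y,u}(t^\circ,y')=c(u)(1+yy')/2$. The probability of every other chain or prefix is affine in $u$ and independent of $y$. Since $y^2=1$, the likelihood of any list of at most $m+1$ entries has the form
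$$F_0(u)+y\,c(u)F_1(u),\tag{5}$$
where $F_0,F_1$ are polynomials and $\deg F_1\le m$.

**Step 2: Cancel the dependence on the answer.** Let $u_0,\dots,u_m$ be the extremal points of the Chebyshev polynomial $T_m$, rescaled to $[\nu,1]$. For $m=0$, take $u_0=1$. Lagrange interpolation gives numbers $\ell_j$ such that $F(0)=\sum_j\ell_jF(u_j)$ whenever $\deg F\le m$.

Since $0$ lies outside the interval, the signs of the $\ell_j$ alternate. So do the values $\pm1$ of the rescaled Chebyshev polynomial at the nodes. Therefore
$$\sum_j|\ell_j|=T_m\Big(\frac{1+\nu}{1-\nu}\Big)\le e^{\gamma m}.$$

For a sign $\sigma$, define a distribution on pairs $(y,u)$ by normalizing the following weights:

- weight $1$ on $(\sigma,0)$;
- weight $a|\ell_j|/c(u_j)$ on $(-\sigma\,\mathrm{sign}\,\ell_j,\ u_j)$, for $j=0,\dots,m$.

The marginal of $u$ does not depend on $\sigma$. The mean of $y\,c(u)F_1(u)$ is proportional to
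$$\sigma a\Big(F_1(0)-\sum_j\ell_jF_1(u_j)\Big)=0.$$
Hence the mean of (5) does not depend on $\sigma$. The total probability away from $(\sigma,0)$ is at most $ae^{\gamma m}/\nu\le1/N$.

**Step 3: Conclude.** For $(\sigma_x)\in\{-1,1\}^N$, use this distribution independently on each input. Assumption 4.1 holds with $M=m+2$ by (4). The entropy is at most $1+\log N+\log(m+1)$, and $\log N\le b$.

Draw the signs uniformly, and suppose the query $x$ is absent from the demonstrations. The numerator and denominator in (1) each contain at most $m+1$ entries for $x$. By Step 2, neither depends on $\sigma_x$. The output therefore equals $\sigma_x$ with probability at most $1/2$.

The query appears among the demonstrations with probability at most $1/20$. Its intended answer differs from $\sigma_x$ with probability at most $1/20$. The average success probability is thus at most $3/5$. ∎

## Appendix C: Proofs of the Results in Section 6

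### C.1 Proof of Theorem 6.1

**Step 1: The upper bounds in parts 1 and 2.** Haussler, Littlestone and Warmuth (1994) give a predictor whose expected error after $n$ labeled inputs is at most $d/(n+1)$, for every target in $\mathcal F$ and every input distribution. The posterior majority vote minimizes the error averaged over the prior, so it satisfies the same bound. For $H=1$, this vote is greedy decoding.

At temperature one, a posterior probability $w$ for answer $1$ gives error $2w(1-w)\le2\min\{w,1-w\}$. This argument is due to Haussler, Kearns and Schapire (1994), and it proves part 1.

Every decoded chain has positive probability under the LLM. An error therefore requires a rule in $\mathcal F$ that agrees with $f_{\theta^*}$ on the demonstrations and disagrees on the query. Among $n+1$ inputs, consider those at which some rule disagrees with $f_{\theta^*}$ while agreeing on the other $n$. They form a star centered at $f_{\theta^*}$, so there are at most $s$ of them. Exchangeability gives the bound $s/(n+1)$, as in Hanneke (2016).

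**Step 2: A rare set that the decoder enters.** Fix a fully supported continuity point $p$ with $q=D(p)\ne p$. Let $\kappa=\mathrm{KL}(q\,\|\,p)$ and $0<\epsilon<\kappa/2$. For small $\zeta>0$, the bounded function
$$\psi=\log\frac{(1-\zeta)q+\zeta p}{p}$$
satisfies $\mathbb E_pe^\psi=1$ and $\mathbb E_q\psi>\kappa-\epsilon$. By continuity, every sufficiently small $\alpha\in(0,1/6)$ satisfies
$$1-\alpha\le p'(z)/p(z)\le(1-\alpha)^{-1}\ \text{ for all }z\quad\Longrightarrow\quad\mathbb E_{D(p')}\psi\ge\kappa-\epsilon.\tag{6}$$

Write $\mathbf p=p^{\otimes(H-1)}$, and let
$$\mathcal T=\Big\{t\in\mathcal L^{H-1}:\ \sum_h\psi(t_h)\ge(\kappa-2\epsilon)(H-1)\Big\}.$$
Markov's inequality gives $\mathbf p(\mathcal T)\le e^{-(\kappa-2\epsilon)(H-1)}$. If all of the LLM's predictions for the first $H-1$ steps satisfy the premise of (6), Azuma's inequality shows that the decoded prefix lies in $\mathcal T$ with probability $1-o(1)$. The $o(1)$ term depends only on $H$, $\psi$ and $\epsilon$.

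**Step 3: The instance.** Let $k=\min\{s-1,\lceil n/\alpha^2\rceil\}$, and suppose
$$k+1\le e^{(\kappa-2\epsilon)(H-1)}.\tag{7}$$
Choose $\varphi:\mathcal L^{H-1}\to[0,1]$ with $\varphi=1$ on $\mathcal T$ and $\mathbb E_{\mathbf p}\varphi=1/(k+1)$. Define two laws of prefixes,
$$V_1=(k+1)\,\varphi\,\mathbf p,\qquad V_0=\frac{k+1}k\,(1-\varphi)\,\mathbf p.$$

Take a star $x_1,\dots,x_{k+1}$ with rules $f_0,\dots,f_{k+1}$. The prior is uniform on tasks $0,\dots,k$. On input $x_i$, task $j$ draws its prefix from $V_1$ if $i=j$ and from $V_0$ otherwise. It then answers $f_j(x_i)$. Each of $x_1,\dots,x_k$ has probability $\omega=\min\{\alpha^2/n,1/k\}$, and $x_{k+1}$ has the remaining probability.

With probability $k^2\omega/(k+1)$, the true task $j$ and the query $x_i$ satisfy $i\in[k]$ and $i\ne j$. Condition on such a pair. Let $r$ be the number of distinct inputs among $x_1,\dots,x_k$ that occur in the demonstrations. Except with probability $2n\omega+n\omega/\alpha\le3\alpha$, the demonstrations avoid $x_i$, avoid $x_j$ if $j\ge1$, and have $r\le\alpha k$.

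On this event the posterior is uniform over $k+1-r$ tasks, including task $i$. The predictive law of the prefix is proportional to
$$V_1+(k-r)V_0=(k+1)\,\mathbf p\,\big[\varphi+(1-r/k)(1-\varphi)\big].$$
The bracket lies in $[1-\alpha,1]$, so every next-step law satisfies the premise of (6). The decoder thus enters $\mathcal T$ with probability $1-o(1)$. There $V_0$ vanishes, and the LLM gives probability one to the wrong answer $f_i(x_i)$. Consequently,
$$R_D(H,n)\ge(1-3\alpha-o(1))\,\frac k{k+1}\,\min\Big\{1,\frac{\alpha^2(s-1)}n\Big\}.\tag{8}$$

For fixed $n$, condition (7) holds for all large $H$. Since $s-1\ge s/2$, this proves part 2 with $c_D=\alpha^2/8$.

**Step 4: The threshold in part 3.** For greedy decoding, $\kappa^*=\log|\mathcal L|$. It is approached by nearly uniform distributions with a unique maximizer, which are continuity points.

For $T>0$, write $q=D(p)$ and $C=\sum_zp(z)^{1/T}$. On the support of $p$,
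$$\log(q/p)=(1-T)\log q-T\log C.$$
Here $C$ is bounded above and away from zero. Thus $\mathrm{KL}(q\,\|\,p)$ is continuous on the closed simplex, and $\mathbb E_q\log^2(q/p)$ is uniformly bounded. The second moment is also bounded for greedy decoding.

If $\kappa'<\kappa^*$, choose $p$ and $\epsilon$ in Step 2 with $\kappa-2\epsilon>\kappa'$. Then (7) holds for $n=\lceil e^{\kappa'H}\rceil$ and large $H$. Since $s=\infty$, inequality (8) gives a limit inferior of at least $(1-3\alpha)(1-\alpha^2)$. Letting $\alpha\to0$ shows that the error tends to one.

If $\kappa'>\kappa^*$, choose $\kappa''\in(\kappa^*,\kappa')$. The log-likelihood ratio of the decoder's law to the LLM's law is a sum of $H$ terms. Under the decoder, their conditional means are at most $\kappa^*$ and their conditional variances are uniformly bounded. By Chebyshev's inequality for the centered martingale, the sum exceeds $\kappa''H$ with probability $O(1/H)$. A change of measure and part 1 give
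$$R_D(H,n)\le O(1/H)+e^{\kappa''H}\frac{2d}{n+1},$$
which tends to zero. ∎

### C.2 Proof of Proposition 6.2

Put $\epsilon_H=H^{-2/3}$. The KL divergence of the perturbed product law from the unperturbed one is at most $(H-1)\epsilon_H^2\,\mathbb E_pv^2$, which tends to zero. Pinsker's inequality gives the first claim.

The demonstrated steps carry no information beyond the demonstrated answers. The initial posterior odds of answer $1$ are therefore positive and independent of $H$. If they are infinite, there is nothing to prove.

Otherwise, each of the first $H-1$ predictions lies on the segment from $p$ to $p\,(1+\epsilon_Hv)$. The decoded steps thus have conditional laws $D(p)+o(1)$, uniformly. A step $z$ adds $\log(1+\epsilon_Hv(z))$ to the log-odds. This increment has size $O(\epsilon_H)$ and conditional mean $\epsilon_H(\mathbb E_{D(p)}v+o(1))$.

The conditional means sum to a positive quantity of order $H^{1/3}$, while the centered sum has variance $O(H^{-1/3})$. The log-odds therefore tend to infinity in probability, and the final prediction tends to the point mass on $1$. Continuity of $D$ at that point mass completes the proof. ∎
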